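# Recovering quantum channels with untrusted Clifford gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process tomography relies on reference operations that are themselves noisy, and the reconstruction can amplify their errors exponentially in the number of qubits. We prove that seven random Clifford gates on either side of the unknown channel remove this amplification. Under arbitrary gate-dependent noise, the worst-case systematic error is at most a universal constant times the error of the reference operations. Moreover, the noise need not be assumed small. A single $d\times d$ matrix, measured with the unknown channel left out, certifies the reconstruction of every channel up to a unitary or antiunitary change of basis. This certificate has dimension-independent constants and an optimal exponent. It assumes only that the device applies fixed quantum operations to a system of known dimension $d$. The sample complexities are those known for trusted devices. In particular, gate set tomography has a constant noise threshold and reaches accuracy $\varepsilon$ in diamond norm with $O(d^6\log(d)/\varepsilon^2)$ shots per gate.

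## I. Introduction

An unknown quantum gate can only be characterised relative to other operations of the same device. Randomised benchmarking (RB) tomography [2] uses Clifford gates as the reference, so as to avoid trusting state preparation and measurement. Roth *et al.* [1] proved that this is compatible with compressed sensing: order $d^2\log d$ average gate fidelities with random Clifford gates determine a unitary gate in dimension $d$. Their guarantee applies once the fidelities are known to an accuracy of order $d^{-2}$, and they left open the error budget of an actual benchmarking experiment. In such an experiment every Clifford gate has its own noise. This causes two difficulties.

The first is *amplification*. Reconstruction formulas contain powers of $d$, which multiply the errors of the reference gates. Later SPAM-robust schemes avoid the issue by assuming gate-independent noise [3] or noiseless single-qubit control [4]. For classical shadows [5], Brieger *et al.* [6] proved stability for observables of bounded stabiliser norm, and gave examples of exponential amplification outside this class. The perturbation theory of RB [7–9] shows that the effects of weak gate dependence decay with the sequence length. Overcoming a power of $d$ in this way calls for sequences that grow with the system, and the signal then decays as well.

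The second is *soundness*. A guarantee that presupposes good reference gates cannot establish that they are good. Gate set tomography (GST) [10] fits all operations jointly, but returns them only up to a similarity transformation, which need not preserve distances. When the dimension is known, self-testing can reduce this freedom to a change of basis [11–14]. However, the robustness bounds proved there are not uniform in the dimension. Approaches through Bell tests [15, 16] require separated devices.

In this work we resolve both difficulties with sequences of fourteen Clifford gates. The resulting tomography scheme

1. tolerates arbitrary gate-dependent noise without any dimensional factor,
2. certifies its own worst-case systematic error from the data,
3. exploits low Kraus rank, and
4. needs as few shots as the corresponding schemes with trusted operations.

Our main technical contribution is a second moment bound for positive matrix-valued functions on stabiliser states. We combine it with the observation that a $d$-level system cannot follow the large representations of the Clifford group. The estimate behind this observation comes from the theory of quasirandom groups [17, 18], and we apply it to the Fourier operators of RB [8, 9]. The norms in the moment bound are modelled on those of Haagerup and Pisier [19]. One step of the soundness proof follows the spirit of Pauli self-tests [15].

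## II. Main results

Let $d=2^n$ with $n\ge3$. A *map* is a linear map on the Hermitian $d\times d$ matrices. We measure worst-case errors in the induced trace norm
$$\|\mathcal Z\|_{1\to1}=\max_{\psi}\|\mathcal Z(\psi)\|_1 ,$$
where $\psi$ runs over pure states. This norm is submultiplicative and equals one on channels. The Choi matrix $J(\mathcal Z)$ is normalised to have unit trace for channels. A *Wigner symmetry* is a map $X\mapsto UXU^\dagger$ or $X\mapsto UX^TU^\dagger$ with $U$ unitary. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

A *device* consists of a state $\rho_0$, a POVM $\{M_b\}_{b\in\{0,1\}^n}$ and a channel $\phi(g)$ for each Clifford gate $g$, all on $\mathbb C^d$. They are unknown and completely arbitrary. The ideal gates are $\omega(g):X\mapsto gXg^\dagger$. The noise level of the device is
$$\delta=\max\Big\{\mathbb E_g\|\phi(g)-\omega(g)\|_{1\to1},\ \ \big\|\rho_0-|0\rangle\langle0|\big\|_1,\ \ 1-\mathbb E_b\langle b|M_b|b\rangle\Big\},$$
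with uniform averages.

Ordinarily, a single Clifford gate selects the measurement basis. Exponentially weak noise can then defeat every method of post-processing.

**Proposition 1 (One gate is not enough).** *There are a device with ideal readout and $\max_g\|\phi(g)-\omega(g)\|_\diamond\le Cn/\sqrt d$, and two orthogonal states, such that both states give the same outcome distribution after any single gate $\phi(g)$.*

Our protocol uses more of the same noisy gates. One *shot* for a channel $\mathcal X$ goes as follows. Draw independent uniform Clifford gates $g_1,\dots,g_{14}$. Prepare $\rho_0$, apply
$$\phi(g_1),\dots,\phi(g_7),\ \mathcal X,\ \phi(g_8),\dots,\phi(g_{14}),$$
and measure to obtain $b$. Record the two stabiliser states
$$s=\omega(g_7\cdots g_1)(|0\rangle\langle0|),\qquad t=\omega(g_{14}\cdots g_8)^{-1}(|b\rangle\langle b|).$$
Write $\tilde s=(d+1)s-\mathbb 1$, and likewise for $t$. Let $\hat{\mathcal Y}$ be the average over $N$ shots of the maps
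$$X\mapsto d\,\mathrm{Tr}(\tilde sX)\,\tilde t. \tag{1}$$
This is the usual linear inversion estimator [5, 20]. Its mean factorises as
$$\mathcal Y:=\mathbb E\hat{\mathcal Y}=\mathcal B\,\mathcal X\,\mathcal A .$$
Here $\mathcal A(X)=d\,\mathbb E[\mathrm{Tr}(\tilde sX)\,\phi(g_7)\cdots\phi(g_1)(\rho_0)]$, and $\mathcal B(\rho)$ is the mean of $\tilde t$ when $\rho$ enters the second block. For the ideal device $\mathcal A=\mathcal B=\mathrm{Id}$.

**Theorem 2 (Stability).** *For every device, $\|\mathcal A\|_{1\to1},\|\mathcal B\|_{1\to1}\le C$ and*
$$\|\mathcal A-\mathrm{Id}\|_{1\to1},\ \|\mathcal B-\mathrm{Id}\|_{1\to1}\le C\delta .$$
*Hence $\|\mathcal Y-\mathcal X\|_{1\to1}\le C\delta$ for every channel $\mathcal X$.*

In particular, classical shadows taken with seven gates have bias at most $C\delta\|O\|_\infty$ for every observable $O$, whatever its stabiliser norm.

The number $\delta$ cannot be measured. To replace it, run the protocol with nothing between the two blocks. We denote the estimator of this *empty experiment* by $\hat{\mathcal G}$ and its mean by $\mathcal G=\mathcal B\mathcal A$. Using the same records, define
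$$\Delta=\Big\|\mathbb 1-\tfrac12\,\mathbb E\big(\tilde s\tilde t+\tilde t\tilde s\big)\Big\|_\infty . \tag{2}$$
The trace of the matrix in (2) is $d+1$ times the average gate infidelity of $\mathcal G$. Our main result is that its operator norm controls every reconstruction.

**Theorem 3 (Self-certification).** *For every device there is a Wigner symmetry $\mathcal V$ such that*
$$\|\mathcal A-\mathcal V\|_{1\to1},\ \|\mathcal B-\mathcal V^{-1}\|_{1\to1}\le C\sqrt\Delta .$$
*Hence, simultaneously for all channels $\mathcal X$,*
$$\|\mathcal Y-\mathcal V^{-1}\mathcal X\mathcal V\|_{1\to1}\le C\sqrt\Delta . \tag{3}$$
*Conversely, $\Delta\le C\delta$.*

Three remarks are in order.

(i) The symmetry $\mathcal V$ is unavoidable, since conjugating all operations by it changes no probability. The exponent $1/2$ is optimal (Section IV G).

(ii) One may take for $\mathcal X$ any operation of the device, including its own Clifford gates. The theorem thus fixes the gauge of GST to accuracy $C\sqrt\Delta$.

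(iii) A channel that is close to a unitary in induced trace norm is also close to it in diamond norm, with no dimensional factor [21, Theorem 3.56]. So (3) also certifies diamond distances to unitary targets.

It remains to count the shots. Let $\hat J_r$ be the best rank-$r$ approximation of $J(\hat{\mathcal Y})$ in Frobenius norm.

**Theorem 4 (Number of shots).** *Let $0<\varepsilon,p<1$ and $\ell=\log(d/p)$. For every device and every channel $\mathcal X$, each of the following holds with probability at least $1-p$.*

*(a) If $N\ge Cd^2\ell/\varepsilon^2$, the empirical version of (2) is within $\varepsilon$ of $\Delta$.*

*(b) If $\mathcal X$ has Kraus rank at most $r$ and $N\ge Crd^2\ell/\varepsilon^2$, then*
$$\|\hat J_r-J(\mathcal X)\|_2\le\varepsilon+C\delta,\qquad \|\hat J_r-J(\mathcal V^{-1}\mathcal X\mathcal V)\|_2\le\varepsilon+C\sqrt\Delta .$$

*(c) If $N\ge Cd^5\ell/\varepsilon^2$, then $\|\hat{\mathcal Y}-\mathcal Y\|_{1\to1}\le\varepsilon$.*

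*(d) If $\Delta\le c$ and both experiments use $N\ge Cd^6\ell/\varepsilon^2$ shots, then*
$$\|\hat{\mathcal Y}\hat{\mathcal G}^{-1}-\mathcal B\mathcal X\mathcal B^{-1}\|_\diamond\le\varepsilon .$$

Part (b) is a complete error budget for compressive tomography with noisy Clifford sequences. It lies below the $d^4$ scaling of Ref. [1] because all $d$ outcomes are recorded, whereas the lower bound proved there concerns binary measurements.

Part (d) is linear inversion GST [10] with random fiducials of length seven. It has no error floor, and the gauge $\mathcal B$ is the same for all $\mathcal X$. Even with perfect operations and ancillas, non-adaptive incoherent tomography needs $\Omega(d^6/\varepsilon^2)$ shots [22]. Among such schemes, (d) is therefore optimal up to the logarithm.

The proofs rest on the following mechanism. Let $f(s)$ be the average state of the device when the ideal state is $s$. After one gate, $f$ can be any function. Each further gate shrinks most of its quadratic part by a factor of order $d$. A positive function with such a small quadratic part obeys a moment inequality that can be closed on itself, and this bounds $\mathcal A$ and $\mathcal B$.

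## III. Conclusion and outlook

A constant number of random Clifford gates makes tomography stable against gate-dependent noise and allows it to certify itself. Neither property costs a factor of the dimension.

The results do assume a known dimension and operations that do not depend on their context, so leakage and memory effects are not covered. The noise level $\delta$ refers to a whole $n$-qubit Clifford gate. A constant $\delta$ therefore corresponds to an inverse polynomial error per elementary gate. We have not optimised the constants, and those produced by the proofs are too large for direct experimental use. It would be interesting to find the smallest block length, which lies between two and seven, and to replace global Clifford gates by shallow circuits.

## IV. Details and proofs

Sections IV A–C develop the moment bound. Theorems 2, 3 and 4 are proved in Sections IV D, E and F, and Section IV G contains the two counterexamples.

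We write $\tau=\mathrm{Tr}/d$ and extend maps complex-linearly where needed. The Hermitian Pauli matrices $W_x$ are labelled by $x\in V=\mathbb F_2^{2n}$, with $W_0=\mathbb 1$ and
$$W_xW_y=(-1)^{[x,y]}W_yW_x=\gamma(x,y)W_{x+y}.$$
We write $x\perp y$ if $[x,y]=0$. In that case $\gamma=\pm1$, and otherwise $\gamma=\pm i$. The *sign matrix* $\big((-1)^{[x,y]}\big)_{x,y}$ is $d$ times an orthogonal matrix.

For a stabiliser state $s$ put $s_x=\mathrm{Tr}(sW_x)\in\{0,\pm1\}$. The set $L(s)=\{x:s_x\neq0\}$ is a Lagrangian subspace of $V$, and the $d$ states with a given Lagrangian form a basis. A uniform Lagrangian through an isotropic $k$-space $I$ contains a given vector of $I^\perp\setminus I$ with probability $1/(2^{n-k}+1)$.

For Hermitian matrix-valued functions on stabiliser states we set
$$\langle f,h\rangle=\mathbb E_s\mathrm{Tr}[f(s)h(s)],\qquad \|f\|_{L^2}^2=\langle f,f\rangle ,$$
with $s$ uniform. A map $\mathcal Z$ is identified with the function $s\mapsto\mathcal Z(s)$. The functions $1$ and $\sqrt{d+1}\,s_x$, $x\ne0$, are orthonormal. So, with $Z_x=\mathcal Z(W_x)$,
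$$\langle\mathcal Z,\mathcal Z'\rangle=\tfrac1d\,\tau(Z_0Z_0')+\tfrac{d-1}d\,\mathbb E_{x\ne0}\,\tau(Z_xZ_x'). \tag{4}$$
This inner product is the average gate fidelity.

We use four standard facts.

* *Cauchy–Schwarz.* $\|\sum X_iY_i\|_\infty^2\le\|\sum X_iX_i^\dagger\|_\infty\|\sum Y_i^\dagger Y_i\|_\infty$.
* *Bessel.* If $\xi_i$ are real orthonormal random variables and $X$ is a random Hermitian matrix, then $\sum_i(\mathbb E\,\xi_iX)^2\le\mathbb EX^2$.
* *Clifford orthogonality.* For uniform $g$, the variables $\mathrm{Tr}[W_x\,\omega(g)(X)]$, $x\neq0$, are centred and orthogonal. Their variance is $d\|X_0\|_2^2/(d^2-1)$, where $X_0$ is the traceless part of $X$.
* *Twirling.* For trace-preserving $\mathcal Z$, the map $\mathrm{Tw}(\mathcal Z)=\mathbb E_g\,\omega(g)^{-1}\mathcal Z\omega(g)$ has depolarising form. Consequently
$$\|\mathrm{Tw}(\mathcal Z)-\mathrm{Id}\|_{1\to1}=2\,|1-\langle\mathrm{Id},\mathcal Z\rangle| . \tag{5}$$

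### A. Quadratic functions on stabiliser states

Consider the Clifford-invariant spaces of scalar functions
$$\mathsf P=\mathrm{span}\{s_x,\ s_x^2\},\qquad \mathsf Q=\mathrm{span}\{s_xs_y,\ s_x^2s_y^2\},\qquad \mathsf R=\mathsf Q\cap\mathsf P^\perp ,$$
where $x,y$ range over $V$. Note that $\mathsf P\subset\mathsf Q$. Let $\Pi$ be the orthogonal projection onto $\mathsf P$, and let $f_{\mathsf R}$ be the component of $f$ in $\mathsf R$. Both act entrywise on matrix-valued functions.

Under the Pauli group, the space of all scalar functions splits into the isotypic components $\mathsf H_z=\{s\mapsto s_z\,h(L(s))\}$, $z\in V$. Every Clifford-invariant subspace is the sum of its intersections with the $\mathsf H_z$.

**Lemma 5 (Projection formulas).** *Let $x\perp y$ be distinct and non-zero, and let $z=x+y$. Then*
$$\Pi(s_xs_y)=\frac{2\gamma(x,y)}{d+2}\,s_z,\qquad \Pi(s_x^2s_y^2)=\frac2{d+4}\Big(s_x^2+s_y^2+s_z^2-\frac2{d+2}\Big).$$
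*If $x\not\perp y$, both products vanish.*

*Proof.* The function $s_xs_y=\gamma(x,y)s_zs_x^2$ lies in $\mathsf H_z$, and $\mathsf P\cap\mathsf H_z$ is spanned by $s_z$. The first formula follows from $\Pr[x\in L\mid z\in L]=2/(d+2)$.

For the second, both $s_x^2s_y^2$ and the claimed projection lie in $\mathsf H_0$. It suffices to compare their conditional means given $w\in L$, for every $w\in V$. Both means equal

* $2/((d+1)(d+2))$ if $w=0$,
* $2/(d+2)$ if $w\in\{x,y,z\}$,
* $8/((d+2)(d+4))$ for all other $w$ that commute with $x$ and $y$,
* $0$ for the remaining $w$, each of which commutes with exactly one of $x,y,z$. ∎

**Lemma 6 (Large constituents).** *Every irreducible subrepresentation of $\mathsf R$ has dimension at least $cd^4$.*

*Proof.* We use the following facts about the dual polar graph [23, Section 9.4]. Its vertices are the Lagrangians, which are adjacent if they meet in codimension one. It is distance-transitive under $\mathrm{Sp}(2n,2)$, so its eigenspaces are irreducible. The eigenspace $\mathsf E_0$ consists of the constants. The eigenspaces $\mathsf E_1$ and $\mathsf E_2$ have eigenvalues $d-3$ and $d/2-5$, and
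$$\dim\mathsf E_1=\frac{(d-1)(d+2)}2,\qquad \dim\mathsf E_2=\frac{(d^2-1)(d-2)(d+8)}{72}.$$

Let $1_x$ and $1_I$ indicate that $L$ contains a vector $x\ne0$ or an isotropic plane $I$. If $x\notin L$, then $(L\cap x^\perp)+\langle x\rangle$ is the only neighbour of $L$ that contains $x$. Counting neighbours, the adjacency operator $\mathsf A$ satisfies
$$\mathsf A1_x=(d-3)1_x+1,\qquad \mathsf A1_I=(d/2-5)1_I+\sum_{x\in I\setminus0}1_x .$$
Hence $\mathsf P\cap\mathsf H_0=\mathsf E_0\oplus\mathsf E_1$ and $\mathsf R\cap\mathsf H_0\subset\mathsf E_2$.

For $z\ne0$, identify $\mathsf H_z$ with the functions on Lagrangians of $z^\perp/z$. The space $\mathsf Q\cap\mathsf H_z$ is spanned by the $s_zs_x^2$ with $x\perp z$. So $\mathsf R\cap\mathsf H_z$ corresponds to $\mathsf E_1$ for $n-1$ qubits. By Witt's theorem, the Clifford gates fixing $W_z$ induce all of $\mathrm{Sp}(z^\perp/z)$, so they act irreducibly on this space. The Clifford group is transitive on non-zero $z$. An invariant subspace of $\mathsf R$ that meets one such $\mathsf H_z$ therefore has dimension at least $(d^2-1)(d-2)(d+4)/8$. ∎

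### B. What a noisy sequence forgets

Let $\Phi$ be a product of $k\ge1$ independent noisy random gates, and let $G$ be the corresponding ideal product. With $b$ uniform, define
$$f_k(s)=\mathbb E\big[\Phi(\rho_0)\ \big|\ \omega(G)(|0\rangle\langle0|)=s\big],$$
$$m_k(t)=\mathbb E\big[\Phi^\dagger(M_b)\ \big|\ \omega(G)^{-1}(|b\rangle\langle b|)=t\big].$$
Each $f_k(s)$ is a state. The $m_k(t)$ are positive and sum to $\mathbb 1$ over each stabiliser basis. Indeed, the conditional law of the gates depends only on $L(t)$, and the $d$ states of the basis correspond bijectively to the outcomes. Thus $\mathbb E_t\,m_k(t)=\mathbb 1/d$ and $\|f_k\|_{L^2},\|m_k\|_{L^2}\le1$. On input $\rho$, the record $t$ has density $d\,\mathrm{Tr}[m_k(t)\rho]$ with respect to the uniform distribution.

To any function $f$ associate the map
$$\mathcal L[f](X)=d\,\mathbb E_s\mathrm{Tr}(\tilde sX)f(s).$$
We have
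$$d\,\mathrm{Tr}(\tilde sX)=\mathrm{Tr}X+(d+1)\sum_{x\ne0}s_x\mathrm{Tr}(W_xX). \tag{6}$$
So $\mathcal L[f]$, viewed as a function, is the orthogonal projection of $f$ onto $\mathrm{span}\{s_x\}$.

Put $\mathcal A_k=\mathcal L[f_k]$ and $\mathcal B_k=\mathcal L[m_k]^\dagger$. These maps preserve the trace, and $\mathcal A=\mathcal A_7$, $\mathcal B=\mathcal B_7$. Splitting off the gate next to $\mathcal X$ gives
$$f_{k+1}(s)=\mathbb E_g\,\phi(g)\big(f_k(\omega(g)^{-1}s)\big),\qquad m_{k+1}(t)=\mathbb E_g\,\phi(g)^\dagger\big(m_k(\omega(g)t)\big). \tag{7}$$
With $\mathfrak F(\mathcal Z)=\mathbb E_g\,\phi(g)\mathcal Z\omega(g)^{-1}$, it follows that
$$\mathcal A_{k+1}=\mathfrak F(\mathcal A_k),\qquad \mathcal B_{k+1}=\mathbb E_g\,\omega(g)^{-1}\mathcal B_k\,\phi(g). \tag{8}$$
Neither operation in (8) increases the induced trace norm.

**Lemma 7 (Forgetting).** *For every device, $\|(f_k)_{\mathsf R}\|_{L^2}$ and $\|(m_k)_{\mathsf R}\|_{L^2}$ are at most $(C/d)^{k-1}$.*

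*Proof.* On an irreducible summand $\pi$ of $\mathsf R$, the recursions (7) act as $\mathbb E_g\,\phi(g)\otimes\pi(g)$ and its adjoint. The functions $\sqrt{\dim\pi}\,\pi_{ij}(g)$ are orthonormal. The matrix of $\phi(g)$ has Frobenius norm $d\|J(\phi(g))\|_2\le d$. Bessel's inequality, applied to each entry of $\phi$, gives
$$\|\mathbb E_g\,\phi(g)\otimes\pi(g)\|_2^2\le d^2/\dim\pi\le C/d^2 .$$
Now iterate from $k=1$. ∎

### C. A second moment bound

Let $a=(a_x)_{x\in V}$ be a family of Hermitian matrices. For $j\in\{1,2\}$ define
$$T^{(j)}_a(s)=\sum_xa_x\,s_x^{\,j},\qquad \Gamma_j(a)=\frac1d\sum_xa_x\otimes U_x^{(j)},$$
where $U_x^{(1)}=W_x$ and $U^{(2)}_x=W_x\otimes W_x^T$. Define signs $q(x)$ by $W_x^T=q(x)W_x$. They satisfy $q(x+y)=(-1)^{[x,y]}q(x)q(y)$. Products of families, such as $qa$ and $a^2$, are taken entry by entry. We use the norms
$$|a|_j=\max\Big\{\max_x\|a_x\|_\infty,\ \ \Big\|\frac1d\sum_xa_x^2\Big\|_\infty^{1/2},\ \ \|\Gamma_j(a)\|_\infty,\ \ \|\Gamma_j(qa)\|_\infty\Big\}.$$
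They are invariant under $a\mapsto qa$. A family supported at $x=0$ represents a constant function and has norm $\|a_0\|_\infty$. These norms are useful because they are stable under squaring followed by projection.

**Lemma 8 (Projected squares).** *Let $a_0=0$, $|a|_j\le1$ and $T=T^{(j)}_a$. Then $|a^2|_2\le1$, and*

* *for $j=1$: $\ \Pi(T^2)=T^{(1)}_{a'}+T^{(2)}_{a^2}$ with $|a'|_1\le4$,*
* *for $j=2$: $\ \Pi(T^2)=T^{(2)}_{a'}$ with $|a'|_2\le13$.*

*Proof.* The bound on $a^2$ follows from $a_x^4\le a_x^2$ and $\pm\,a_x^2\otimes U^{(2)}_x\le a_x^2\otimes\mathbb 1$.

Put $\gamma_1=\gamma$ and $\gamma_2=1$, and define
$$(a*a)_z=\frac1d\sum_{x+y=z}\gamma_j(x,y)\,a_xa_y .$$
Then $\Gamma_j(a*a)=\Gamma_j(a)^2$, so $a*a$ is a Hermitian family. We claim that $|a*a|_j\le1$, and check the four terms in turn.

The entries are bounded by Cauchy–Schwarz. With $\tau_2$ the normalised partial trace over the second factor,
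$$\frac1d\sum_z(a*a)_z^2=d\,\tau_2\big(\Gamma_j(a)^4\big)\le d\,\tau_2\big(\Gamma_j(a)^2\big)=\frac1d\sum_xa_x^2\le\mathbb 1 .$$
The third term is $\|\Gamma_j(a)\|_\infty^2$. For the fourth, set $A_x=q(x)\,a_x\otimes U^{(j)}_x$. The sign matrix has norm $d$, so
$$\big\|\Gamma_j(q(a*a))\big\|_\infty=\frac1{d^2}\Big\|\sum_{x,y}(-1)^{[x,y]}A_xA_y\Big\|_\infty\le\frac1d\Big\|\sum_xA_x^2\Big\|_\infty\le1 .$$
This proves the claim. Consequently, the family $a\circ a=a*a+q\,((qa)*(qa))$ has norm at most $2$. Its entries are
$$(a\circ a)_z=\frac2d\sum_{x+y=z,\ x\perp y}\gamma_j(x,y)\,a_xa_y .$$

For $j=1$, Lemma 5 gives the stated formula, where $a'$ is $\frac d{d+2}\,a\circ a$ with its entry at $0$ removed. Thus $|a'|_1\le4$.

For $j=2$, let $\check a_x=\frac1d\sum_y(-1)^{[x,y]}a_y$. In the Bell basis, $\Gamma_2(a)$ is block diagonal with blocks $\check a_x$. So $\|\check a_x\|_\infty\le1$, and also $\sum\check a_x^2=\sum a_x^2$. Put $r_x=\frac2d\sum_{y\perp x}a_y=\check a_0+\check a_x$. Applying Lemma 5, and adding and subtracting the terms with $x=y$, we find
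$$\Pi(T^2)=\frac d{d+4}\Big[T^{(2)}_{a^2+ar+ra+a\circ a}-\frac2{d+2}\sum_x\big(a_x^2+a_xr_x\big)\Big]. \tag{9}$$
The matrix $\frac1d\sum a_xr_x=\check a_0^2+\frac1d\sum a_x\check a_x$ has norm at most $2$. Hence the constant term in (9) has norm at most $6$.

It remains to show $|av+va|_2\le2$, both for $v_x=\check a_0$ and for $v_x=\check a_x$. The bound on the entries is clear. Next,
$$(a_xv_x+v_xa_x)^2\le2a_x^2+2v_xa_x^2v_x ,$$
and $\frac1d\sum v_xa_x^2v_x\le\mathbb 1$ in both cases. For the two $\Gamma_2$ terms, factor out $\check a_0$ in the first case and use Cauchy–Schwarz in the second. Altogether $|a'|_2\le1+4+2+6$. ∎

**Proposition 9 (Second moment bound).** *Suppose that $f(s)\ge0$, $\mathbb E_s\mathrm{Tr}f(s)=1$ and $\mathbb E_s\|f_{\mathsf R}(s)\|_1\le K/d^2$. Then for every family $a$,*
$$\langle f,T^{(1)}_a\rangle^2\le\big\langle f,(T_a^{(1)})^2\big\rangle\le C_K\,|a|_1^2 ,$$
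*where $C_K$ depends only on $K$.*

*Proof.* Positivity and normalisation of $f$ give $\langle f,T\rangle^2\le\langle f,T^2\rangle$ for every Hermitian function $T$. Let
$$\mu_j^2=\max_{|a|_j\le1}\big\langle f,(T_a^{(j)})^2\big\rangle ,$$
which is finite. Then $|\langle f,T^{(j)}_a\rangle|\le\mu_j|a|_j$ for all $a$.

Take $T$ as in Lemma 8. The entries of $T^2$ lie in $\mathsf Q$. Also $\|T(s)\|_\infty\le d$, because only $d$ of the $s_x$ are non-zero. Therefore
$$\langle f,T^2\rangle=\langle f,\Pi(T^2)\rangle+\langle f_{\mathsf R},T^2\rangle\le\langle f,\Pi(T^2)\rangle+K .$$
A general family of norm at most $1$ is the sum of its entry at $0$ and a family of norm at most $2$ that vanishes at $0$. Using $(X+Y)^2\le2X^2+2Y^2$ and Lemma 8, we obtain
$$\mu_2^2\le2+8(13\mu_2+K),\qquad \mu_1^2\le2+8(4\mu_1+\mu_2+K).$$
The first inequality bounds $\mu_2$, and the second then bounds $\mu_1$. ∎

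### D. Proof of Theorem 2 (stability)

The seven gates of a block have distinct roles. Four provide the hypothesis of Proposition 9. Two turn an arbitrary input and observable into a family of bounded norm. The last one twirls.

**Lemma 10 (Test families).** *Let $\psi$ be a pure state and $O$ Hermitian with $\|O\|_\infty\le1$. There is a family with $|a|_1\le3$ such that, for all $f$,*
$$\mathrm{Tr}\big[O\ \mathfrak F^2(\mathcal L[f])(\psi)\big]=\langle f,T_a^{(1)}\rangle .$$

*Proof.* Let $O'=\phi(g)^\dagger\phi(h)^\dagger(O)$ and $\psi'=\omega(hg)^{-1}(\psi)$, with $g,h$ uniform. By (6), the identity holds with
$$a_0=\mathbb EO',\qquad a_x=(d+1)\,\mathbb E\big[O'\,\mathrm{Tr}(W_x\psi')\big]\quad(x\neq0).$$
The variables $\sqrt{d+1}\,\mathrm{Tr}(W_x\psi')$ are orthonormal. Bessel's inequality gives $\sum_{x\ne0}a_x^2\le(d+1)\mathbb 1$.

Next, $\Gamma_1(a)=\mathbb E\,O'\otimes((d+1)\psi'-\mathbb 1)$. Its norm is at most $3$, since $\pm O'\otimes\psi'\le\mathbb 1\otimes\psi'$ and $\mathbb E\psi'=\mathbb 1/d$. The same argument with $\psi'$ transposed bounds $\Gamma_1(qa)$.

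Finally, let $a'$ be the family formed in the same way with the single gate $h$. For $x\ne0$ we have $a_x=\mathbb E_g[\pm\phi(g)^\dagger(a'_y)]$, where $\omega(g)(W_x)=\pm W_y$. Here $y$ is uniform on $V\setminus0$, so
$$\|a_x\|_\infty\le\mathbb E_y\|a'_y\|_2\le\sqrt{\frac{d(d+1)}{d^2-1}}\le2 .\qquad∎$$

*Boundedness of $\mathcal A$.* By Lemma 7, $\mathbb E\|(f_4)_{\mathsf R}\|_1\le C\sqrt d/d^{3}$. Proposition 9 and Lemma 10 give $\|\mathcal A_6\|_{1\to1}\le C$. By (8), the same bound holds for $\mathcal A$.

*Boundedness of $\mathcal B$.* Since $\mathcal B_6$ preserves the trace, it suffices to bound $\mathrm{Tr}[O\mathcal B_6(\rho)]$ for a state $\rho$ and traceless $O$ with $\|O\|_\infty\le1$. Put
$$\rho'=\phi(h)\phi(g)(\rho),\qquad O'=\omega(hg)(O),\qquad u_x=\mathbb E\big[\rho'\,\mathrm{Tr}(W_xO')\big].$$
Equations (6) and (8) give $\mathrm{Tr}[O\mathcal B_6(\rho)]=(d+1)\langle m_4,T^{(1)}_u\rangle$. We rescale with the state
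$$\sigma=\tfrac13\big(\mathbb 1/d+\mathbb E\rho'+\mathbb E_h\,\phi(h)(\mathbb 1/d)\big).$$
With $f=d\,\sigma^{1/2}m_4\,\sigma^{1/2}$ and $a_x=\sigma^{-1/2}u_x\sigma^{-1/2}$,
$$\mathrm{Tr}[O\mathcal B_6(\rho)]=\tfrac{d+1}d\,\langle f,T_a^{(1)}\rangle .$$
The function $f$ is positive and normalised. Moreover, $\mathbb E\|f_{\mathsf R}\|_1\le d\,\mathbb E\|(m_4)_{\mathsf R}\|_\infty\le C/d^2$. So Proposition 9 applies, and we only need to show that $|a|_1\le5$.

The matrix $X=\sigma^{-1/2}\rho'\sigma^{-1/2}$ satisfies $0\le X\le3d\,\mathbb 1$ and $\mathbb EX\le3\cdot\mathbb 1$. Hence $\Gamma_1(a)=\mathbb E\,X\otimes O'$ and $\Gamma_1(qa)=\mathbb E\,X\otimes O'^T$ have norm at most $3$. The variables $\mathrm{Tr}(W_xO')$ are orthogonal with variance at most $2$, so
$$\frac1d\sum_xa_x^2\le\frac2d\,\mathbb EX^2\le18\cdot\mathbb 1 .$$

For the entries, let $u'$ be formed with the single gate $g$. Then $\sum_y\mathrm{Tr}\,u_y'^2\le2$ by Bessel's inequality. For $x\ne0$ we have $u_x=\mathbb E_h[\pm\phi(h)(u'_y)]$ with $y$ uniform on $V\setminus 0$. Now use $\pm u'_y\le\frac12(\mathbb 1/d+d\,u_y'^2)$ and $\phi(h)(u_y'^2)\le\mathrm{Tr}(u_y'^2)\mathbb 1$. This gives
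$$\pm u_x\le\frac12\,\mathbb E_h\,\phi(h)(\mathbb 1/d)+\frac d{d^2-1}\mathbb 1\le5\sigma .$$
Thus $\|\mathcal B_6\|_{1\to1}\le C$, and the same bound holds for $\mathcal B$.

*Closeness to the identity.* In the last step of (8), replace $\phi(g)$ by $\omega(g)$. By the bounds just proved,
$$\|\mathcal A-\mathrm{Tw}(\mathcal A_6)\|_{1\to1},\ \|\mathcal B-\mathrm{Tw}(\mathcal B_6)\|_{1\to1}\le C\delta .$$
We have $\langle\mathrm{Id},\mathcal A_6\rangle=\mathbb E_s\mathrm{Tr}[sf_6(s)]$ and $\langle\mathrm{Id},\mathcal B_6\rangle=\mathbb E_t\mathrm{Tr}[t\,m_6(t)]$. Replacing the noisy operations by ideal ones, one at a time, shows that both numbers lie in $[1-7\delta,1]$. Equation (5) completes the proof. ∎

### E. Proof of Theorem 3 (self-certification)

We first find a Wigner symmetry that is correct on average. We then use the operator norm in (2), together with the bounds above, to pass to the worst case.

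**Lemma 11 (Average-case rigidity).** *Let $m(s)\ge0$ sum to $\mathbb 1$ over each stabiliser basis, and let $\mathcal Z=\mathcal L[m]$. There is a Wigner symmetry $\mathcal V$ with*
$$1-\langle\mathcal Z,\mathcal V\rangle\le C\,(1-\langle\mathcal Z,\mathcal Z\rangle).$$

*Proof.* For a Lagrangian $L$, define the isometry $S=\sum_{s:L(s)=L}m(s)^{1/2}\otimes|s\rangle$, where $s=|s\rangle\langle s|$. Put $D_x=\mathbb 1\otimes W_x$. Then
$$Z_x:=\mathcal Z(W_x)=\mathbb E\big[S^\dagger D_xS\ \big|\ x\in L\big].$$
In particular, $Z_0=\mathbb 1$ and $\|Z_x\|_\infty\le1$. The operator $R_x=D_xS-SZ_x$ satisfies
$$\mathbb E\big[R_x^\dagger R_x\ \big|\ x\in L\big]=\mathbb 1-Z_x^2 . \tag{10}$$
Let $\epsilon=\mathbb E_{x\in V}\,\tau(\mathbb 1-Z_x^2)$. By (4), $\epsilon\le2(1-\langle\mathcal Z,\mathcal Z\rangle)$. We may assume that $\epsilon$ is below a small constant.

Let $\mathbb E'$ denote the average over a uniform commuting pair $(x,y)$ and a uniform Lagrangian containing both. Each of $x$, $y$ and $x+y$ takes any given non-zero value with probability $\kappa/d^2$, where $\kappa=d^2/(d^2+1)$. Conditioned on any one of these three vectors, $L$ is uniform among the Lagrangians containing it.

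*Step 1: a large eigenvalue.* We have
$$S\big(Z_xZ_y-\gamma Z_{x+y}\big)=\gamma R_{x+y}-D_xR_y-R_xZ_y .$$
With (10), this gives $\mathrm{Re}\,\mathbb E'\gamma\,\tau(Z_xZ_yZ_{x+y})\ge1-4\sqrt\epsilon$.

Consider the two matrices $B=\mathbb E_xZ_x\otimes W'_x$, where either $W_x'=W_x$ for all $x$, or $W'_x=W_x^T$ for all $x$. Both satisfy $\|B\|_\infty\le1$ and $\mathrm{Tr}_2B^2\le\mathbb 1/d$, hence $\mathrm{Tr}B^2\le1$. In the sum of the two values of $\mathrm{Tr}B^3$, the anticommuting pairs cancel. The sum equals $\kappa^{-1}\mathbb E'\gamma\,\tau(Z_xZ_yZ_{x+y})$.

One of the two matrices therefore has an eigenvalue $\lambda\ge0.4$. Fix this $B$ and a unit eigenvector $\chi$, and put $\mu=1-\lambda$. From $\lambda^2|\chi\rangle\langle\chi|\le B^2$ we get
$$\mathrm{Tr}_2|\chi\rangle\langle\chi|\le\frac{\mathbb 1}{\lambda^2d}\le\frac7d\,\mathbb 1 . \tag{11}$$

*Step 2: the eigenvalue is close to one.* Let $u_x=(Z_x\otimes W'_x-\mathbb 1)\chi$. Then $\mathbb E_xu_x=-\mu\chi$ and $\mathbb E_x\|u_x\|^2\le2\mu$. The norm of the sign matrix gives
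$$\mathbb E'\langle u_x|u_y\rangle=\kappa\,\mathbb E_{x,y}\big(1+(-1)^{[x,y]}\big)\langle u_x|u_y\rangle\le\kappa\,(\mu^2+2\mu/d).$$
For $x\in L$, put $P_x=D_x\otimes W_x'$ and $u'_x=(P_x-\mathbb 1)(S\otimes\mathbb 1)\chi$. On $L$ we have $P_xP_y=P_{x+y}$, so
$$(P_x-\mathbb 1)(P_y-\mathbb 1)=(\mathbb 1-P_x)+(\mathbb 1-P_y)-(\mathbb 1-P_{x+y}).$$
In the state $(S\otimes\mathbb 1)\chi$, each bracket on the right has mean $\kappa\mu$. Hence $\mathbb E'\langle u'_x|u'_y\rangle=\kappa\mu$.

The difference $u'_x-(S\otimes\mathbb 1)u_x=(R_x\otimes W_x')\chi$ has mean square at most $7\epsilon$, by (10) and (11). Comparing the two averages,
$$\mu\le\mu^2+2\mu/d+C(\sqrt{\mu\epsilon}+\epsilon).$$
Since $\mu\le0.6$ and $d\ge8$, it follows that $\mu\le C\epsilon$.

*Step 3: rounding.* Write $\chi=(K\otimes\mathbb 1)\Omega$ with $\Omega=d^{-1/2}\sum_i|ii\rangle$, and let $K=U|K|$ with $U$ unitary. Then $\tau(|K|^2)=1$, and $\|K\|_\infty\le1/\lambda$ by (11). So $\tau(|K|)\ge\lambda$, and $\chi'=(U\otimes\mathbb 1)\Omega$ satisfies $\|\chi-\chi'\|^2\le2\mu$. As $0\le\mathbb 1-B\le2\cdot\mathbb 1$,
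$$1-\mathbb E_x\,\tau\big(Z_x\,UW_x'^TU^\dagger\big)=\langle\chi'|(\mathbb 1-B)|\chi'\rangle\le10\mu .$$
The map $\mathcal V:W_x\mapsto UW_x'^TU^\dagger$ is a Wigner symmetry, and (4) gives the claim. ∎

For a unit vector $\psi$, let $e=|\psi\rangle\langle j|$ with $j$ uniform in the computational basis. For random matrices write $(X,Y)=\mathrm{Re}\,\mathbb E\,\mathrm{Tr}(X^\dagger Y)$, and let $\|\cdot\|$ be the associated norm. Define
$$k_\psi(\mathcal Z)=(e,\mathcal Ze).$$
Splitting $e$ into Hermitian and anti-Hermitian parts shows that $|k_\psi(\mathcal Z)|\le2\|\mathcal Z\|_{1\to1}$. On the map (1), $k_\psi$ takes the value $\mathrm{Re}\langle\psi|\tilde t\tilde s|\psi\rangle$. Therefore
$$\Delta=\max_\psi|1-k_\psi(\mathcal G)| . \tag{12}$$
Together with Theorem 2, this already proves $\Delta\le C\delta$.

Call a map *admissible* if it is a channel, or a channel composed with the transposition $\mathcal T$. The order of composition does not matter, since $\mathcal T\Lambda\mathcal T$ is a channel whenever $\Lambda$ is. Admissible maps satisfy
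$$\|\Lambda e\|\le1,\qquad\|\Lambda^\dagger e\|\le1 . \tag{13}$$
The first bound holds because $\Lambda$ contracts the trace norm. For the second, the Kadison–Schwarz inequality for a channel gives $\sum_j\Lambda^\dagger(e)^\dagger\Lambda^\dagger(e)\le\Lambda^\dagger(\sum_j|j\rangle\langle j|)=\mathbb 1$. A further transposition does not change the norm.

**Lemma 12 (Almost inverse maps).** *Let $\mathcal P,\mathcal Q$ be admissible, with $k_\psi(\mathcal{QP})\ge1-\eta$ for all $\psi$, where $\eta\le1/4$. There is a Wigner symmetry $\mathcal V$ such that $\|\mathcal P-\mathcal V\|_{1\to1}\le8\eta$ and $\mathrm{Tr}[\psi\,\mathcal{QV}(\psi)]\ge1-12\eta$ for all pure states $\psi$.*

*Proof.* Write $\mathcal P=\mathcal T^\alpha\Lambda$ and $\mathcal Q=\Lambda'\mathcal T^\beta$, with channels $\Lambda,\Lambda'$ and $\alpha,\beta\in\{0,1\}$. If $\alpha\ne\beta$, then $\mathcal{QP}=\mathcal T\Xi$ for a channel $\Xi$. The mean of $k_\psi(\mathcal{QP})$ over a basis is then $\mathrm{Tr}[J(\Xi)\mathbb F]/d\le1/d$, where $\mathbb F$ is the flip operator. This contradicts the hypothesis, so $\mathcal{QP}=\Lambda'\Lambda$.

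By a singular value decomposition, choose Kraus operators of $\Lambda$ and $\Lambda'$ such that the matrix $\tau(K_i'K_l)$ is diagonal, with entries $w_1\ge w_2\ge\dots\ge0$. Then
$$k_\psi(\mathcal{QP})=\sum_iw_i\,\mathrm{Re}\langle\psi|K_i'K_i|\psi\rangle .$$
Averaging over a basis gives $\sum w_i^2\ge1-\eta$, while Cauchy–Schwarz gives $\sum w_i\le1$. So $w_1\ge1-\eta$ and $\sum_{i\ge2}w_i\le\eta$. It follows that, for all $\psi$,
$$\mathrm{Re}\langle\psi|K_1'K_1|\psi\rangle\ge1-2\eta .$$
Hence $\mathrm{Tr}[\psi\,\mathcal{QP}(\psi)]\ge1-4\eta$, and $K_1$ is within $2\eta$ of a unitary $U$ in operator norm. The remaining Kraus operators of $\Lambda$ carry weight at most $4\eta$ on every input. Both claims follow with $\mathcal V(X)=\mathcal T^\alpha(UXU^\dagger)$. ∎

*Proof of Theorem 3.* Since $\mathcal A$ and $\mathcal B$ are bounded, we may assume that $\Delta$ is below a small constant.

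*Step 1: the average case.* Averaging $k_\psi(\mathcal G)$ over a basis gives $\mathbb E_x\,\tau(W_x\mathcal G(W_x))\ge1-\Delta$. By (4), $\langle\mathrm{Id},\mathcal G\rangle\ge1-\Delta$. By (8) and the Clifford invariance of $s$, this fidelity does not depend on where the fourteen gates are cut:
$$\langle\mathcal B_i^\dagger,\mathcal A_{14-i}\rangle=\langle\mathrm{Id},\mathcal G\rangle\qquad(1\le i\le13).$$
Both factors lie in the unit ball of $L^2$. So Lemma 11 applies to $m_{10}$ and $m_6$ with error $C\Delta$, and gives symmetries $\mathcal V_1$ and $\mathcal V_2$. Also $\|\mathcal A_4+\mathcal V_1\|_{L^2}\ge\langle\mathcal B_{10}^\dagger,\mathcal A_4+\mathcal V_1\rangle\ge2-C\Delta$. We conclude that
$$\langle\mathcal A_4,\mathcal V_1\rangle\ge1-C\Delta,\qquad\langle\mathcal B_6^\dagger,\mathcal V_2\rangle\ge1-C\Delta . \tag{14}$$

Thus $\mathcal D_1=\mathcal A_4-\mathcal V_1$ and $\mathcal D_2=\mathcal B_6^\dagger-\mathcal V_2$ have $L^2$ norm at most $C\sqrt\Delta$. Clifford orthogonality and (4) then give, for uniform $g$,
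$$\|\mathcal D_1\omega(g)e\|,\ \|\mathcal D_2\,\omega(g)e\|\le C\sqrt\Delta . \tag{15}$$
From (5) and (14) we also get
$$\|\mathrm{Tw}(\mathcal V_1^{-1}\mathcal A_4)-\mathrm{Id}\|_{1\to1},\ \|\mathrm{Tw}(\mathcal B_6\mathcal V_2)-\mathrm{Id}\|_{1\to1}\le C\Delta . \tag{16}$$

Let $\Phi$ be a product of three noisy random gates with ideal product $G$. Define the admissible maps
$$\mathcal P=\mathfrak F^3(\mathcal V_1)=\mathbb E\,\Phi\,\mathcal V_1\,\omega(G)^{-1},\qquad \mathcal Q=\mathbb E_h\,\omega(h)^{-1}\mathcal V_2^{-1}\phi(h).$$

*Step 2: $\mathcal A$ is close to $\mathcal P$.* Put $f=f_4$ and $v(s)=\mathcal V_1(s)$. Since $\sqrt f\ge f$, (14) gives $\|\sqrt f-v\|_{L^2}^2\le C\Delta$. Since $v^2=v$, we have $f-v=(\sqrt f-v)\sqrt f+v(\sqrt f-v)$. Hence, for any Hermitian function $T$,
$$|\langle f-v,T\rangle|\le C\sqrt\Delta\,\big(\langle f,T^2\rangle^{1/2}+\langle v,T^2\rangle^{1/2}\big).$$
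Proposition 9 applies to $f$, and also to $v$ because $v_{\mathsf R}=0$. With Lemma 10 and one more application of $\mathfrak F$,
$$\|\mathcal A-\mathcal P\|_{1\to1}\le C\sqrt\Delta . \tag{17}$$

*Step 3: $\mathcal Q$ almost inverts $\mathcal P$.* Fix $\psi$ and let $\eta=1-k_\psi(\mathcal{QP})\ge0$. Expanding $\mathcal G=\mathcal{BA}$ around $\mathcal{QP}$ gives
$$\begin{aligned}k_\psi(\mathcal G)=1-\eta&+\big((\mathcal Q\Phi)^\dagger e,\ \mathcal D_1\omega(G)^{-1}e\big)+\big(\mathcal D_2\,\omega(h)e,\ \phi(h)\mathcal Pe\big)\\&+\big(\mathcal D_2\,\omega(h)e,\ \phi(h)(\mathcal A-\mathcal P)e\big).\end{aligned}$$
The last term is at most $C\Delta$, by (15) and (17).

By (13), the random matrices $(\mathcal Q\Phi)^\dagger e$ and $\mathcal V_1\omega(G)^{-1}e$ have norm at most one. Their inner product is $1-\eta$, so they are within $\sqrt{2\eta}$ of each other. The same holds for $\phi(h)\mathcal Pe$ and $\mathcal V_2\,\omega(h)e$. By (15), making these two replacements costs at most $C\sqrt{\eta\Delta}$. The two terms then become
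$$k_\psi\big(\mathrm{Tw}(\mathcal V_1^{-1}\mathcal A_4)-\mathrm{Id}\big)\quad\text{and}\quad k_\psi\big(\mathrm{Tw}(\mathcal B_6\mathcal V_2)-\mathrm{Id}\big),$$
which are at most $C\Delta$ by (16). With (12) we obtain $\eta\le C\Delta+C\sqrt{\eta\Delta}$. Hence $\eta\le C\Delta$ for every $\psi$.

*Step 4: conclusion.* Lemma 12 provides $\mathcal V$, and (17) gives $\|\mathcal A-\mathcal V\|_{1\to1}\le C\sqrt\Delta$.

Let $\psi$ be a pure state. By the second claim of Lemma 12, the state $\phi(h)\mathcal V(\psi)$ has mean fidelity at least $1-C\Delta$ with the pure state $\mathcal V_2\,\omega(h)(\psi)$. Their mean trace distance is therefore at most $C\sqrt\Delta$. Since $\|\mathcal B_6\|_{1\to1}\le C$, the matrix
$$\mathcal{BV}(\psi)=\mathbb E_h\,\omega(h)^{-1}\mathcal B_6\,\phi(h)\mathcal V(\psi)$$
is within $C\sqrt\Delta$ of $\mathrm{Tw}(\mathcal B_6\mathcal V_2)(\psi)$ in trace norm. By (16), $\|\mathcal{BV}-\mathrm{Id}\|_{1\to1}\le C\sqrt\Delta$. ∎

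### F. Proof of Theorem 4 (number of shots)

We use the matrix Bernstein inequality [24] in the following form. Let $X$ be a random matrix with at most $d^3$ rows and columns. Suppose that $\|X\|_\infty\le R$, and that $\mathbb EXX^\dagger$ and $\mathbb EX^\dagger X$ have norm at most $\nu$. With probability at least $1-p/4$, the mean of $N$ independent copies differs from $\mathbb EX$ in operator norm by at most
$$C\big(\sqrt{\nu\ell/N}+R\ell/N\big). \tag{18}$$

Note that $\|\tilde s\|_\infty=d$, $\|\tilde s\|_1\le2d$ and $\tilde s^2=(d-1)\tilde s+d\mathbb 1$. If $\rho$ enters the second block, Theorem 2 gives
$$\mathbb E\tilde s^2\le(d+1)\mathbb 1,\qquad\mathbb E[\tilde t^2\mid\rho]=(d-1)\mathcal B(\rho)+d\mathbb 1\le Cd\,\mathbb 1 . \tag{19}$$

*Part (a).* Take $X=\tilde t\tilde s$, so $R=d^2$. By (19), $\mathbb EX^\dagger X\le Cd^2\mathbb 1$. For the other variance, use $XX^\dagger=(d-1)\tilde t\tilde s\tilde t+d\,\tilde t^2$ and
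$$\tilde t\tilde s\tilde t=(d+1)^2\,\mathrm{Tr}(t\tilde s)\,t-\tilde t\tilde s-\tilde s\tilde t-\tilde s .$$
The mean of $\mathrm{Tr}(t\tilde s)\,t$ is the uniform average of $\mathrm{Tr}[m_7(t)\mathcal A(t)]\,t$, which has norm at most $C/d$. The mean of the remaining terms has norm at most $3+2\Delta\le C$. So $\nu\le Cd^2$, and (18) applies.

*Part (b).* The Choi matrix of (1) is $\tilde t\otimes\tilde s^T$. Here $R=d^2$, and $\nu\le Cd^2$ by (19). So $\|J(\hat{\mathcal Y}-\mathcal Y)\|_\infty\le\varepsilon/\sqrt{8r}$.

Let $\mathcal X'$ be $\mathcal X$ or $\mathcal V^{-1}\mathcal X\mathcal V$. Both have Kraus rank at most $r$, so $D=\hat J_r-J(\mathcal X')$ has rank at most $2r$. Optimality of $\hat J_r$ gives $\|D\|_2^2\le2\,\mathrm{Tr}[D\,J(\hat{\mathcal Y}-\mathcal X')]$. Hence
$$\|D\|_2\le\varepsilon+2\|J(\mathcal Y-\mathcal X')\|_2 .$$
By (4), every map satisfies $\|J(\mathcal Z)\|_2^2=\mathbb E_x\tau(Z_x^2)\le2\|\mathcal Z\|_{1\to1}^2$. Theorems 2 and 3 finish the proof.

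*Part (c).* By (6), $\mathbb E\,\mathrm{Tr}(\tilde sO)^2\le2\|O\|_2^2$ for Hermitian $O$. We claim that for every input $\rho$,
$$\mathbb E\,\mathrm{Tr}(\tilde tO)^2\le C\|O\|_2^2 . \tag{20}$$
It suffices to treat traceless $O$. The function $\mathrm{Tr}(\tilde tO)^2$ lies in $\mathsf Q$. So the density $w(t)=d\,\mathrm{Tr}[m_7(t)\rho]$ may be replaced by $\Pi w+w_{\mathsf R}$.

By Lemma 7, $w_{\mathsf R}$ contributes at most $Cd^{-5}\cdot4d^2\|O\|_2^2$. Since $w$ has mean one on each basis, its component in $\mathsf H_0$ is constant. Thus $\Pi w(t)=d\,\mathrm{Tr}[t\,\mathcal B(\rho)]$. For uniform $t$, the 3-design identity [5] reads
$$d\,\mathbb E_t\big[\mathrm{Tr}(\tilde tO)^2\,t\big]=\tfrac{d+1}{d+2}\big(\mathrm{Tr}(O^2)\mathbb 1+2O^2\big).$$
So $\Pi w$ contributes at most $3\|\mathcal B(\rho)\|_1\|O\|_2^2$, which proves (20).

Now view (1) as an operator on the Hermitian matrices with the Frobenius norm. It has $R\le4d^3$ and $\nu\le Cd^4$. The induced trace norm is at most $\sqrt d$ times this operator norm. Hence, for $N\ge d^2\ell$,
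$$\|\hat{\mathcal Y}-\mathcal Y\|_{1\to1}\le C\sqrt{d^5\ell/N}. \tag{21}$$

*Part (d).* For small $c$, Theorem 3 gives $\|\mathcal G-\mathrm{Id}\|_{1\to1}\le1/2$. So $\mathcal G^{-1}$ and $\mathcal X'=\mathcal Y\mathcal G^{-1}=\mathcal B\mathcal X\mathcal B^{-1}$ exist and have bounded induced trace norm. By (21), the same holds for $\hat{\mathcal G}^{-1}$. With $\xi=\hat{\mathcal Y}-\mathcal Y$ and $\zeta=\hat{\mathcal G}-\mathcal G$,
$$\hat{\mathcal Y}\hat{\mathcal G}^{-1}-\mathcal X'=(\xi-\mathcal X'\zeta)\mathcal G^{-1}-(\xi-\mathcal X'\zeta)\mathcal G^{-1}\zeta\hat{\mathcal G}^{-1}. \tag{22}$$
A Schmidt decomposition of the input shows that $\|\cdot\|_\diamond\le2d\|\cdot\|_{1\to1}$. By (21), the last term in (22) has diamond norm at most $Cd^6\ell/N$.

For the first term, let $\mathcal R$ be the linear reshaping $A\otimes B\mapsto\mathrm{vec}(A)\otimes B$. On a pure input, the output of $\mathcal Z\otimes\mathrm{Id}$ is $d\,(\mathbb 1\otimes S)J(\mathcal Z)(\mathbb 1\otimes S^\dagger)$ for some $S$ with $\|S\|_2=1$. Hölder's inequality gives
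$$\|\mathcal Z\|_\diamond\le d^{3/2}\max_S\|J(\mathcal Z)(\mathbb 1\otimes S^\dagger)\|_2\le d^{3/2}\|\mathcal R(J(\mathcal Z))\|_\infty . \tag{23}$$
The Choi matrices of $\xi\mathcal G^{-1}$ and $\mathcal X'\zeta\mathcal G^{-1}$ are centred averages of terms $A\otimes B^T$. Here $A$ is $\tilde t$ or $\mathcal X'(\tilde t)$, and $B=(\mathcal G^{-1})^\dagger(\tilde s)$. Thus $\|A\|_2\le Cd$ and $\|B\|_\infty\le Cd$.

The noncommutative little Grothendieck inequality [25] states the following. If $u$ is a linear map from matrices with the operator norm into a Hilbert space, then $\sum\|u(X_i)\|^2\le2\|u\|^2\|\sum X_i^2\|_\infty$ for Hermitian $X_i$. Apply it to $u(X)=(\mathcal G^{-1})^\dagger(X)|\psi\rangle$ for each unit vector $\psi$. With (19), this gives $\|\mathbb EB^2\|_\infty\le Cd$.

So $\mathrm{vec}(A)\otimes B^T$ has $R\le Cd^2$ and $\nu\le Cd^3$. By (18) and (23), the first term in (22) has diamond norm at most $C\sqrt{d^6\ell/N}$. We have used (18) four times, so the failure probability is at most $p$. ∎

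### G. Two counterexamples

*Proof of Proposition 1.* Let $O$ be a Haar-random conjugate of a non-trivial Pauli matrix. Lévy's lemma gives $\Pr[|\mathrm{Tr}(sO)|>\eta]\le2e^{-cd\eta^2}$ for each pure state $s$. There are at most $2^{Cn^2}$ stabiliser states. We can therefore fix $O$ such that $|\mathrm{Tr}(sO)|\le\eta:=Cn/\sqrt d$ for all of them. The states $\rho_\pm=(\mathbb 1\pm O)/d$ are orthogonal.

For a Clifford gate $g$, put $o_b=\langle b|gOg^\dagger|b\rangle$. Let $\mathcal N_g$ be the channel that measures $O$ and, on outcome $\pm1$, prepares the state
$$\frac1d\sum_b(1\mp o_b/\eta)\,|b\rangle\langle b| .$$
Set $\phi(g)=(\omega(g)+\eta\mathcal N_g)/(1+\eta)$. Then $\|\phi(g)-\omega(g)\|_\diamond\le2\eta$, while $\langle b|\phi(g)(\rho_\pm)|b\rangle=1/d$ for all $g$ and $b$. ∎

*Optimality of the exponent in Theorem 3.* Take ideal preparation and readout, and let $\phi(g)=\mathcal U\omega(g)$. Here $\mathcal U$ is conjugation by $e^{i\theta Z}$ on the first qubit. Then $\mathcal A_1=\mathcal U$ and $\mathcal B_1=\mathrm{Id}$. Equations (5) and (8) give $\|\mathcal G-\mathcal U\|_{1\to1}\le C\theta^2$. Since $k_\psi(\mathcal U)=\cos^2\theta$, we have $\Delta\le C\theta^2$. Yet for $\mathcal X=\mathrm{Id}$ and small $\theta>0$, the left-hand side of (3) is at least $c\theta$ for every $\mathcal V$.
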